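\documentclass[journal]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\favg}{f_{\mathrm{avg}}}

\begin{document}

\title{A Short Proof for Adaptive Multi-Feature Budgeted Profit Maximization in Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In viral marketing, the features of a product may spread through a social network separately. The adaptive multi-feature budgeted profit maximization problem asks for a policy that chooses seeds one at a time, sees the cascades they cause, and maximizes expected profit under a bound on expected cost. The main theorem of Chen, Guo and Wu states that a sampled adaptive greedy policy has expected approximation ratio $1-e^{-(1-\epsilon)}$ and spends nearly linear time per seed.

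We give a short, self-contained proof of this ratio for arbitrary costs, profits and feature weights. It rests on one induction over the remaining budget and one supermartingale that compares two counters. The printed theorem needs two corrections: the rule for when to stop sampling must be changed, and the running time must depend on the ratio $\kappa$ of the largest cost to the smallest. A single example shows that both are necessary. Our time bound holds on every run, and it is within the originally claimed bound whenever $\kappa=O(q)$, where $q$ is the number of features.
\end{abstract}

\section{Introduction}

A company that advertises on a social network pays a few users, the seeds, and relies on word of mouth to reach the others. Kempe \textit{et al.} \cite{Kempe} formalized the choice of seeds as the Influence Maximization (IM) problem. In the multi-feature diffusion model (MF-model) of Guo \textit{et al.} \cite{MF}, each of $q$ features of the product has its own cascade, and a user buys once the features she has accepted carry enough weight.

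Chen, Guo and Wu \cite{CGW} added costs, profits and feedback to this model, obtaining the Adaptive Multi-feature Budgeted Profit Maximization (AMBPM) problem. Their policy, Sampled-AdapGreedy, repeatedly draws reverse reachable (RR) sets and seeds the user who meets the most sets per unit cost. Their main result \cite[Theorem 7]{CGW} asserts that it earns a $1-e^{-(1-\epsilon)}$ fraction of the optimal expected profit in expected time
\begin{equation}\label{claimed}
O\big(pq(n+m)\,\epsilon^{-2}\log(n/\epsilon)\big).
\end{equation}
Here the network has $n$ users and $m$ edges, and $p$ bounds the number of seeds. (We read the misprinted logarithmic factor as in \cite[Lemma 1]{CGW}.) Their argument establishes adaptive submodularity by a coupling. It then refers to Huang \textit{et al.} \cite{Huang} for the analysis of both the randomized greedy policy and the sampling routine, called Modified-EPIC.

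However, the results of \cite{Huang} concern equal costs, and with unequal costs the theorem is false as printed. We therefore prove it with two changes. First, sampling stops as soon as some user's count per unit cost reaches a fixed threshold. Second, the time bound becomes
\begin{equation}\label{ours}
O\big(p(n+m)\,(q+\kappa\,\epsilon^{-2}\log(n/\epsilon))\big),
\end{equation}
where $\kappa$ is the ratio of the largest cost to the smallest. The greedy loop, the RR sets and the criterion for choosing a seed are those of \cite{CGW}. So are the approximation ratio, the class of instances and the class of competing policies.

This paper contributes the following:
\begin{itemize}
\item We analyze the greedy loop by one induction, which handles unequal costs, the randomized last seed and sampling failures together.
\item We analyze the sampling by applying Markov's inequality to one product. No marginal profit has to be estimated, so there are no confidence intervals, validation samples or doubling phases. The time bound is a direct count and holds on every run.
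\item We show that Modified-EPIC can miss the claimed ratio, and that no choice of sample sizes attains both that ratio and (\ref{claimed}) for all costs.
\end{itemize}

\noindent\textbf{Organization.} Section \ref{related} reviews earlier work. Section \ref{problem} defines the problem and proves two properties of its objective. Section \ref{analysis} proves the main theorem. Section \ref{necessity}, which that proof does not use, explains why the two changes are needed. Section \ref{conclusion} concludes.

\section{Related Works}\label{related}

Nemhauser \textit{et al.} \cite{NWF} showed that each greedy step closes a fixed fraction of the gap to the optimum, and Wolsey \cite{Wolsey} treated knapsack constraints. Golovin and Krause \cite{GK} carried this over to adaptive submodular objectives, including adaptive IM. They handle costs by truncating policies in time, with a randomized last item. Our Lemmas \ref{gain} and \ref{gap} are versions of their results, proved directly on the residual graph. Huang \textit{et al.} \cite{Huang} observed that the theorem of \cite{GK} does not cover sampled policies, whose choices are occasionally very bad. For a cardinality constraint they extended it, through a chain of lemmas on truncated and concatenated policies, to choices that are good in expectation. They designed the EPIC routine to make such choices. Q. Guo \textit{et al.} \cite{QGuo} studied adaptive IM under a hard budget, where they randomize between cost-aware greedy and a single seed.

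RR sets are due to Borgs \textit{et al.} \cite{Borgs}; we use the weighted form of \cite{CGW}. Sampling until a count reaches a threshold is an old idea in selection \cite{CS} and in estimation \cite{DKLR}. The closest work to our sampling step is the non-adaptive SKIM algorithm of Cohen \textit{et al.} \cite{SKIM}. It selects the first node whose sketch fills up and charges search time to sketch entries. Perrault \textit{et al.} \cite{Perrault} made its thresholds depend on cost. We take the stopping rule and the charging argument from these two papers. The accuracy analysis of SKIM bounds the error of each node's estimate. We instead compare a bad user directly with the best one, by an exponential supermartingale of the kind used in sequential analysis \cite{Wald}.

\section{Adaptive Multi-feature Budgeted Profit Maximization Problem}\label{problem}

\subsection{Problem Definition}

Let $G=(V,E)$ be a directed graph with $n\ge2$ users and $m$ edges, and let $B>0$ be the budget. User $v$ has a cost $c(v)>0$, a profit $b(v)\ge0$, and nonnegative feature weights $w_v^1,\dots,w_v^q$ that sum to $1$. Put $c(S)=\sum_{v\in S}c(v)$, $c_{\min}=\min_v c(v)$ and $\kappa=\max_v c(v)/c_{\min}$. Let $p$ be the least integer such that the $p$ cheapest users cost at least $B$ in total, with $p=n$ if $c(V)<B$.

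\begin{definition}[Multi-level Graph and Realization]
The multi-level graph $\widehat G=(\widehat V,\widehat E)$ consists of $q$ disjoint copies of $G$, called levels. The copies of user $v$ form the set $\widehat v=\{v_1,\dots,v_q\}$. In a random realization $\Phi$, each edge of $\widehat G$ is live with its own given probability, independently of the others.
\end{definition}

A seed set $S$ \emph{infects} all copies of its users and all nodes reachable from them by live paths. A user buys when the total weight of her infected copies reaches a threshold that is uniform in $[0,1]$. Give node $v_i$ the mass $\mu(v_i)=b(v)w_v^i$. Averaged over the thresholds, the profit of $S$ under a realization $\phi$ is then
\[
f(S,\phi)=\mu(\text{the set of nodes infected by $S$ under $\phi$}).
\]

A \emph{policy} seeds users one at a time. After each step it sees the states of all out-edges of infected nodes. It may use private coins, independent of $\Phi$. Repeating a seed is allowed and has no effect. A \emph{history} $H$ lists the seeds chosen so far and the edge states seen. We condition only on events of positive probability.

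\begin{definition}[AMBPM Problem]
Let $S(\pi,\phi)$ be the final seed set of policy $\pi$ under $\phi$. Call $\pi$ feasible if $\E[c(S(\pi,\phi))]\le B$ for every $\phi$, the expectation being over its coins. The goal is a feasible policy that maximizes $\favg(\pi)=\E[f(S(\pi,\Phi),\Phi)]$, the expectation now being over the coins and $\Phi$.
\end{definition}

\subsection{Properties of the Objective}

\begin{definition}[Residual Profit]
For $A\subseteq\widehat V$, let $\Delta(v|A)$ be the expected mass reachable from $\widehat v\setminus A$ in a random realization of $\widehat G-A$. Let
\[
r(A)=\max_{v\in V}\Delta(v|A)/c(v).
\]
\end{definition}

\begin{lemma}\label{gain}
If $A\subseteq A'$, then $\Delta(v|A')\le\Delta(v|A)$. Conditioned on a policy reaching a given history with infected set $A$ and then seeding $v$, the expected increase in profit is $\Delta(v|A)$.
\end{lemma}
\begin{IEEEproof}
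The first claim holds because a path in $\widehat G-A'$ is also a path in $\widehat G-A$. For the second, no live edge goes from $A$ to its complement. So the newly infected nodes are exactly those reachable from $\widehat v\setminus A$ in $\widehat G-A$. The conditioning event depends only on the coins and the out-edges of nodes in $A$, so the edges of $\widehat G-A$ keep their original distribution.
\end{IEEEproof}

Fix a feasible policy $\pi^*$ and let $S^*=S(\pi^*,\Phi)$. Run any other policy on the same $\Phi$ with independent coins. For a history $H$ of this second policy, with infected set $A$, define the \emph{gap}
\[
D(H)=\E[f(S^*,\Phi)\mid H]-\mu(A).
\]

\begin{lemma}\label{gap}
$D(H)\le B\cdot r(A)$.
\end{lemma}
\begin{IEEEproof}
On reaching $H$, continue by seeding the users of $S^*$ in the order in which $\pi^*$ first chooses them. This is again a policy, since every edge that $\pi^*$ consults is by then an out-edge of an infected node. When the continuation seeds $v$, the infected set is some $A'\supseteq A$. By Lemma \ref{gain}, the conditional expected gain of that step is $\Delta(v|A')\le r(A)c(v)$. The final profit is at least $f(S^*,\Phi)$, so summing over the steps gives
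\[
D(H)\le r(A)\cdot\E[c(S^*)\mid H].
\]
The coins of $\pi^*$ are independent of $\Phi$ and the other policy's coins. Feasibility therefore gives $\E[c(S^*)\mid H,\Phi]\le B$.
\end{IEEEproof}

\section{Algorithm and Theoretical Analysis}\label{analysis}

\subsection{Adaptive Greedy Algorithm with a Selection Oracle}

A \emph{selection rule} receives a set $A$ with $\mu(\widehat V\setminus A)>0$. Using fresh coins, it returns a user who has a copy outside $A$. Algorithm \ref{greedy} is the greedy loop of \cite{CGW} with an arbitrary selection rule. It also halts when no profit remains.

\begin{algorithm}[htbp]
\caption{Adaptive-Greedy}\label{greedy}
\textbf{Input:} $\widehat G$, $\mu$, $c$, $B$ and a selection rule.\\
\textbf{Output:} A seed set $S$.
\begin{algorithmic}[1]
\State $S\leftarrow\emptyset$; $A\leftarrow\emptyset$;
\While{$\mu(\widehat V\setminus A)>0$}
  \State $v\leftarrow$ the user returned by the rule on $A$;
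  \If{$c(S)+c(v)\ge B$}
    \State Add $v$ to $S$ with probability $(B-c(S))/c(v)$;
    \State \Return $S$;
  \EndIf
  \State Add $v$ to $S$, and add the newly infected nodes to $A$;
\EndWhile
\State \Return $S$;
\end{algorithmic}
\end{algorithm}

\begin{definition}[Accuracy]
Let $\beta\in(0,1]$ and $\delta\in[0,1)$. A user $v$ is good for $A$ if $\Delta(v|A)\ge\beta\,c(v)\,r(A)$. A selection rule is $(\beta,\delta)$-accurate if, on every input, it returns a good user with probability at least $1-\delta$.
\end{definition}

\begin{theorem}\label{loop}
Let $\pi$ be Algorithm \ref{greedy} with a $(\beta,\delta)$-accurate rule. Then $\pi$ is feasible and calls the rule at most $p$ times. For every feasible $\pi^*$,
\[
\favg(\pi)\ge(1-\delta)^n(1-e^{-\beta})\,\favg(\pi^*).
\]
\end{theorem}
\begin{IEEEproof}
Fix the realization and all coins except the one in line 5. Either line 5 is never reached and the final cost is below $B$, or the expected final cost is exactly $B$. So $\pi$ is feasible. At each call $c(S)<B$ and $S\ne V$, hence $|S|<p$. As $S$ grows between calls, there are at most $p$ calls.

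Let $g(x)=1-e^{-\beta x/B}$. Consider a history $H$ at line 2, with remaining budget $x=B-c(S)$ and $k=n-|S|$ unseeded users. We show by induction on $k$ that
\begin{equation}\label{induction}
\E[\text{profit gained after }H\mid H]\ge(1-\delta)^k\,g(x)\,D(H).
\end{equation}
The empty history gives the theorem.

Write $D=D(H)$. If $D\le0$ there is nothing to prove. By Lemma \ref{gap}, this covers all histories with $\mu(\widehat V\setminus A)=0$, including those with $k=0$. So assume $D>0$, and let $\gamma=(1-\delta)^{k-1}$. Gains are never negative, and the rule returns a good user with probability at least $1-\delta$. It thus suffices to condition on a good user $v$ being returned and to show that the expected gain is at least $\gamma g(x)D$.

Put $c=c(v)$ and $\Delta=\Delta(v|A)$. By Lemma \ref{gap},
\begin{equation}\label{step}
\Delta\ge\beta cD/B,\qquad\text{so}\qquad D-\Delta\le e^{-\beta c/B}D.
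\end{equation}
If $c\ge x$, the expected gain is $(x/c)\Delta\ge\beta xD/B\ge g(x)D$.

If $c<x$, then $v$ is seeded. The coins of the rule carry no information about $f(S^*,\Phi)$, so by Lemma \ref{gain} the next history has expected gap $D-\Delta$. By the induction hypothesis and (\ref{step}), the expected gain is at least
\begin{align*}
\Delta+\gamma g(x-c)(D-\Delta)
&\ge\gamma\big[\Delta+g(x-c)(D-\Delta)\big]\\
&=\gamma\big[D-e^{-\beta(x-c)/B}(D-\Delta)\big]\\
&\ge\gamma g(x)D.
\end{align*}
This proves (\ref{induction}).
\end{IEEEproof}

In the oracle model, where $\Delta$ is known exactly, choosing a user who attains $r(A)$ is $(1,0)$-accurate. This gives the ratio $1-1/e$ of \cite[Theorem 5]{CGW}.

\subsection{Adaptive Greedy Algorithm under the Noise Model}

\subsubsection{Technique}
In the noise model, $\Delta$ is available only through samples. Fix $A$ with $W=\mu(\widehat V\setminus A)>0$.

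\begin{definition}[RR Set]
Choose a root $z\in\widehat V\setminus A$ with probability $\mu(z)/W$. The RR set $R$ consists of the nodes, including $z$, that reach $z$ in a fresh random realization of $\widehat G-A$. We say that $R$ meets user $v$ if $R\cap\widehat v\ne\emptyset$.
\end{definition}

The set $R$ meets $v$ exactly when $\widehat v\setminus A$ reaches the root. Summing over roots gives
\begin{equation}\label{rr}
\Pr[R\text{ meets }v]=\Delta(v|A)/W.
\end{equation}
Like Modified-EPIC, Algorithm \ref{race} returns the user met by the most RR sets per unit cost. It differs in when it stops sampling.

\begin{algorithm}[htbp]
\caption{Threshold-Select}\label{race}
\textbf{Input:} $\widehat G$, $\mu$, $c$, $A$ and $\epsilon\in(0,1)$.\\
\textbf{Output:} A user with a copy outside $A$.
\begin{algorithmic}[1]
\State $K\leftarrow16\,\epsilon^{-2}\log_2(6n^2/\epsilon)$; $s_v\leftarrow0$ for all $v\in V$;
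\While{every score $s_v$ is less than $K$}
  \State Generate a new RR set $R$;
  \State Add $c_{\min}/c(v)$ to $s_v$ for each $v$ that $R$ meets;
\EndWhile
\State \Return a user with the largest score;
\end{algorithmic}
\end{algorithm}

We count arithmetic operations and uniform random draws at unit cost. Roots are drawn by the alias method \cite{Vose}, which samples from a given distribution on $N$ points in $O(1)$ time after $O(N)$ preprocessing.

\subsubsection{Theoretical Analysis}

\begin{lemma}\label{time}
Every run of Algorithm \ref{race} generates fewer than $n\kappa(K+1)$ RR sets and takes $O(qn+\kappa K(n+m))$ time.
\end{lemma}
\begin{IEEEproof}
Each increment in line 4 lies in $[1/\kappa,1]$. So scores stay below $K+1$, and each user is met fewer than $\kappa(K+1)$ times. Every RR set meets some user, which gives the first claim. An RR set lies in one level, so it contains at most one copy of each user. Generate it by a reverse search that samples edges as it examines them. This costs $O(1+\mathrm{indeg}(v))$ for each user $v$ met, including the update and test of $s_v$. Summing over users gives $O(\kappa K(n+m))$. Preprocessing takes $O(qn)$.
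\end{IEEEproof}

\begin{lemma}\label{accuracy}
Algorithm \ref{race} is $(1-\epsilon/2,\ \epsilon/(6n))$-accurate.
\end{lemma}
\begin{IEEEproof}
Let $\lambda=\epsilon/4$ and $\beta=1-2\lambda$. Let $u$ attain $r(A)$, and fix a user $v$ who is not good. Let $X_u,X_v\in[0,1]$ be the amounts that one RR set adds to $s_u$ and $s_v$. By (\ref{rr}), $\E[X_v]\le\beta\,\E[X_u]$. Consider
\[
Z=(1+\lambda)^{s_v}(1-\beta\lambda)^{s_u},
\]
which starts at $1$. By convexity, $(1+y)^t\le1+yt$ for $y>-1$ and $t\in[0,1]$. So an iteration multiplies $Z$ by at most
\[
(1+\lambda X_v)(1-\beta\lambda X_u)\le1+\lambda(X_v-\beta X_u).
\]
Given the past, the right side has mean at most $1$, however $X_u$ and $X_v$ are correlated. The number of iterations is bounded by Lemma \ref{time}, so the final value of $Z$ has mean at most $1$.

If $v$ is returned, then $s_v\ge s_u$ and $s_v\ge K$. Since $(1+\lambda)(1-\beta\lambda)=1+(2-\beta)\lambda^2\ge1+\lambda^2$, we then have
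\[
Z\ge(1+\lambda^2)^K\ge2^{\lambda^2K}=6n^2/\epsilon.
\]
By Markov's inequality this has probability at most $\epsilon/(6n^2)$. Sum over the at most $n$ choices of $v$.
\end{IEEEproof}

\begin{theorem}\label{main}
Let $\epsilon\in(0,1)$, and let $\pi_{\mathrm{sag}}$ be Algorithm \ref{greedy} with Algorithm \ref{race} as its selection rule. On every instance, $\pi_{\mathrm{sag}}$ is feasible and satisfies
\[
\favg(\pi_{\mathrm{sag}})\ge\big(1-e^{-(1-\epsilon)}\big)\,\favg(\pi^*)
\]
for every feasible policy $\pi^*$. Every run takes time at most (\ref{ours}), which is within (\ref{claimed}) when $\kappa=O(q)$.
\end{theorem}
\begin{IEEEproof}
Let $\beta=1-\epsilon/2$. By Theorem \ref{loop} and Lemma \ref{accuracy}, the policy is feasible and its ratio is at least
\[
\Big(1-\frac{\epsilon}{6n}\Big)^{n}(1-e^{-\beta})\ge1-e^{-\beta}-\frac{\epsilon}{6}\ge1-e^{-(1-\epsilon)}.
\]
The last step uses $e^{-(1-\epsilon)}-e^{-\beta}=e^{-\beta}(e^{\epsilon/2}-1)\ge\epsilon/(2e)$. There are at most $p$ calls to Algorithm \ref{race}, each bounded by Lemma \ref{time}. Recording the feedback takes $O(q(n+m))$ time in total, since each node is infected at most once.
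\end{IEEEproof}

\section{Necessity of the Two Changes}\label{necessity}

Call a selection rule an \emph{RR rule} if it generates independent RR sets in full, stops by any criterion, and returns a user with the largest count per unit cost in some nonempty subcollection of them. Modified-EPIC \cite[Algorithm 4]{CGW} is an RR rule however its parameters are set. So is Algorithm \ref{race}.

\begin{proposition}\label{lower}
Let $\epsilon=1/2$. For all large $n$ there is an instance with $p=q=1$, $m=n-1$, unit profits, costs in $(0,1]$ and $\kappa=10n$ on which the following hold.
\begin{enumerate}
\item With Modified-EPIC, the greedy loop has ratio at most $0.1+o(1)$, whereas $1-e^{-1/2}>0.39$.
\item Any RR rule with which the loop has ratio at least $1-e^{-1/2}$ takes expected time $\Omega(n^2)=\Omega(\kappa(n+m))$, whereas (\ref{claimed}) is $O(n\log n)$.
\end{enumerate}
\end{proposition}
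\begin{IEEEproof}
Let $B=n^{-2}$. Take an isolated user $u$ of cost $B$ and a directed cycle $C$ of $n-1$ users, each of cost $10/n$. All edges have probability $1$. The loop calls the rule once. Selecting $u$ earns $1$. A selected user of $C$ is seeded with probability $1/(10n)$ and so earns less than $0.1$ in expectation. If $u$ is selected with probability $y$, the ratio is therefore at most $y+0.1$. An RR set equals $\{u\}$ with probability $1/n$ and equals $C$ otherwise.

1) On this instance Modified-EPIC starts with two collections of $\theta=\Theta(\log n)$ sets each. With probability $1-o(1)$, all these sets equal $C$. The leader then lies on $C$, and its fraction of sets met per unit cost is $Q=n/10$ in both collections. The routine returns it if
\[
\Big(\sqrt{Q+\tfrac{2a}{9\theta}}-\sqrt{\tfrac{a}{2\theta}}\Big)^2-\tfrac{a}{18\theta}\ge(1-\epsilon')Q,
\]
where $a=\Theta(\log n)$ and $\epsilon'=0.495/0.995$. The left side is $Q-O(\sqrt Q)$, so the test passes for large $n$. Hence $y=o(1)$.

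2) The ratio forces $y\ge1/4$. An RR rule can select $u$ only after drawing $\{u\}$, so it draws $\{u\}$ at least $1/4$ times in expectation. The decision to draw a set is made before the set is seen. Hence the expected number of draws of $C$ is $n-1$ times that of $\{u\}$. The expected total size of the sets is thus at least $(n-1)^2/4$.
\end{IEEEproof}

\begin{remark}
The proof in \cite{CGW} uses only that each selected user satisfies $\E[\Delta(v|A)/c(v)]\ge(1-\epsilon)r(A)$. With unequal costs this is too weak. Let $q=B=1$, and take $N$ isolated users of profit $1$ and cost $1/N$, plus one of profit $0$ and cost $1$. Consider the rule that returns the worthless user with probability $\epsilon$ and a best user otherwise. It satisfies the inequality. Yet the loop ends at the first mistake, so it earns at most $1/\epsilon$ in expectation, while the optimum is $N$. This is why Theorem \ref{loop} tracks the failure probability.
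\end{remark}

\section{Conclusion}\label{conclusion}

The ratio $1-e^{-(1-\epsilon)}$ for the AMBPM problem follows from the induction (\ref{induction}) and a comparison of two RR counts. The same induction gives $1-1/e$ in the oracle model. Stopping at a fixed score makes the running time a worst-case bound that does not depend on the profits or the feature weights. Its dependence on $\kappa$ cannot be removed for RR rules. We do not settle whether an algorithm of a different kind attains (\ref{claimed}) for arbitrary costs.

\end{document}
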